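# EDGE EFFECTS IN MAXIMUM LIKELIHOOD ESTIMATION FOR GIBBSIAN FIELDS: A CUBE-ROOT LAW FOR THE ISING MODEL AT PHASE COEXISTENCE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A Gibbs field on $\mathbf Z^2$ is observed on a square of $n$ sites, directly or through a known invertible noise, and its likelihood is computed with a fixed boundary condition. We first treat the 0–1 Ising model with free boundary, when the data come from the dense phase at coexistence, at any subcritical temperature. The error of the maximum likelihood estimator, multiplied by $n^{1/3}$, then converges to a nonzero vector, which we compute from the Fisher information and the Wulff shape. For general finite-range models that are identifiable to first order, we show that the error is $O(n^{-1/4})$ in every phase. A curved Ising submodel shows that this exponent is sharp. In all these cases another estimator has rate $n^{-1/2}$.

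Keywords: maximum likelihood estimator; random field; noisy data; phase transition; boundary condition; Wulff shape.

## 1. Introduction

A picture is usually a window cut out of a larger scene. If the scene is a Gibbs field on $\mathbf Z^2$, the law of the picture involves an average over the unseen outside. In practice one computes the likelihood as if the outside were empty, or fixed. Younes [10] proved that the resulting maximum likelihood estimator (m.l.e.) is consistent for identifiable models, even with imperfect observations and in the presence of phase transitions. Comets and Gidas [1] proved consistency in a wider setting. These theorems leave open the rate of convergence.

Asymptotic normality is known under further hypotheses, such as Dobrushin's condition (Younes [9]; see also Janžura [7]). For mixing fields, the edge of a square of $n$ sites causes a bias of order $n^{-1/2}$, comparable to the random error (Guyon [5], Künsch [8]). The pseudo-likelihood estimator (p.l.e.) for complete data has rate $n^{-1/2}$ whatever the phase (Guyon–Künsch [6], Comets–Janžura [2]). The m.l.e. is much harder to compute, and one pays that price because one expects it to be at least as accurate. The simulations in [10] support this expectation.

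We show that the expectation fails at phase coexistence, for the model and the noises used in those simulations. In the dense phase, the free-boundary m.l.e. converges at the exact rate $n^{-1/3}$, and the leading error comes from the four corners of the window. We also find the worst rate over a general class of models covered by the consistency theorem. It is $n^{-1/4}$.

The main ingredient is an expansion of the Ising free energy in a square of side $L$, with minus boundary condition and a small field $h>0$. Schonmann and Shlosman [24] treated $h$ of order $1/L$, to precision $o(L)$, and discovered the droplet with rounded corners that we use. We need $h$ of order $L^{-2/3}$ and precision $o(L^{2/3})$. The layer along a straight wall is studied in [25], [19] and [20]. A competition between a quadratic bulk term and a surface term, also at the scale $L^{2/3}$, governs droplet formation in Biskup–Chayes–Kotecký [18].

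The second ingredient is that the field conditioned on noisy data forgets its boundary condition, although the unconditioned field does not. Rebeschini and van Handel [16] proved a qualitative statement of this kind for monotone fields that are themselves mixing.

Section 2 states the results and Section 3 comments on them. The proofs are in the appendix.

## 2. Rates of convergence

### 2.1 Fully observed data

Let $D=\{1,\dots,L\}^2$ and $n=L^2$. The model used in [10] has values $x_s\in\{0,1\}$ and energy

$$\alpha\sum x_s+\beta_1\sum x_sx_{s+e_1}+\beta_2\sum x_sx_{s+e_2}. \tag{1}$$

With free boundary, the sums run over the sites and bonds contained in $D$. This amounts to putting $x_s=0$ outside $D$. We change variables to

$$\sigma_s=2x_s-1,\qquad \theta=(J_1,J_2,h),\qquad J_i=-\beta_i/4,\qquad h=-(\alpha+\beta_1+\beta_2)/2 .$$

For a finite set $A$, put

$$S_A(\sigma)=\Big(\sum\sigma_s\sigma_{s+e_1},\ \sum\sigma_s\sigma_{s+e_2},\ \sum_{s\in A}\sigma_s\Big),$$

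where the first two sums run over the bonds that meet $A$. Let $\mu^\pm_{A,\theta}=e^{\theta\cdot S_A}/Z^\pm_A(\theta)$ be the Gibbs law with all spins outside $A$ equal to $\pm1$. The free-boundary law of (1) is then $\mu^-_{D,\theta}$.

We make the following assumption on the true field.

**(H)** $\theta_*=(J_*,0)$, where the couplings $J_*$ are positive and satisfy $\sinh 2J_1\sinh 2J_2>1$. The true law $P_*$ is the plus (dense) phase on $\mathbf Z^2$.

For such couplings, define

$$m(J)=\big(1-(\sinh2J_1\sinh2J_2)^{-2}\big)^{1/8},\qquad a_1=2J_2+\log\tanh J_1,\qquad a_2=2J_1+\log\tanh J_2,$$

$$\mathcal K_J=\{(p,q):\ \sinh 2J_1\cosh p+\sinh2J_2\cosh q\le\cosh2J_1\cosh2J_2\}.$$

These are the spontaneous magnetization, the surface tensions along the axes and, up to a quarter turn, the Wulff shape. The set $\mathcal K_J$ is inscribed in $[-a_1,a_1]\times[-a_2,a_2]$. Put

$$\omega(J)=2(a_1+a_2),\qquad \Delta(J)=4a_1a_2-\mathrm{area}(\mathcal K_J)>0 .$$

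We write $m$ and $\omega$ for the values at $J_*$, and $\kappa=\Delta(J_*)/(2m)$.

Here is an informal explanation of the result. Suppose that only $h$ is unknown. The likelihood equation asks the fitted law to reproduce the observed magnetization, which is about $mn$. For $h=0$ the boundary imposes the minus phase, so the fitted field must be positive. Once $h\gg1/L$, the plus phase fills the square except for four corners of size $1/h$, which lower the magnetization by $\kappa/h^2$. The bulk has to compensate, and it supplies $\chi nh$, where $\chi$ is the susceptibility. Hence $h^3\approx\kappa/(\chi n)$.

Let $f_s=(\sigma_s\sigma_{s+e_1},\sigma_s\sigma_{s+e_2},\sigma_s)$, and let $I=\sum_s\mathrm{cov}_*(f_0,f_s)$ be the Fisher information per site. Put $v=(I^{-1})_{33}$ and $\mathbf e=(0,0,1)$. Let $\ell$ be the log-likelihood under $\mu^-_{D,\theta}$, and let $\widehat\theta$ be any maximizer of $\ell$ on $\Theta$.

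**Theorem 1.** *Assume (H), and let $\Theta\subset\mathbf R^3$ be compact, with $\theta_*$ in its interior. Then*

$$n^{1/3}(\widehat\theta-\theta_*)\longrightarrow \kappa^{1/3}v^{-2/3}\,I^{-1}\mathbf e\quad\text{in probability.} \tag{2}$$

*In particular $n^{1/3}\widehat h\to(\kappa v)^{1/3}>0$. Moreover,*

$$\ell(\widehat\theta)-\ell(\theta_*)=\omega\,n^{1/2}-\tfrac32(\kappa^2/v)^{1/3}\,n^{1/3}+o_P(n^{1/3}). \tag{3}$$

### 2.2 Imperfect observations

We now observe variables $Y_s$ which, given $\sigma$, are independent with known densities $g(\cdot|\sigma_s)$. We only require the two laws $g(\cdot|\pm1)$ to be distinct. This covers perfect observation and the three noises of [10] (forgotten data, flipped data and additive Gaussian noise), except when the output is independent of the input. Put

$$Z_D^-(\theta;y)=\sum_\sigma e^{\theta\cdot S_D(\sigma)}\prod_{s\in D}g(y_s|\sigma_s),\qquad \ell(\theta)=\log Z^-_D(\theta;Y)-\log Z_D^-(\theta).$$

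The information per site becomes

$$I=\sum_{s\in\mathbf Z^2}\mathrm{cov}_*\big(E_*[f_0|Y],\,E_*[f_s|Y]\big). \tag{4}$$

**Theorem 2.** *Under the assumptions of Theorem 1, and for any such noise, the series (4) converges absolutely and is positive definite. Statements (2) and (3) hold with this matrix $I$ and with $v=(I^{-1})_{33}$.*

### 2.3 General models

Let $X$ take values in a finite set $F$ at each site of $\mathbf Z^2$. Consider a homogeneous potential of range $\gamma$, which is Lipschitz in $\theta$ on a compact set $\Theta\subset\mathbf R^d$ containing $\theta_*$. Write $B_r=\{-r,\dots,r\}^2$. For a pattern $z$ on $B_\gamma$, let $\pi_\theta(z)$ be the conditional probability of $z_0$ at the origin, given the rest of $z$. We assume:

- **(G1)** $\max_z|\pi_\theta(z)-\pi_{\theta_*}(z)|\ge c|\theta-\theta_*|$ on $\Theta$, for some $c>0$.
- **(G2)** Given $X$, the $Y_s$ are independent with known densities $g(\cdot|X_s)$, and the laws $g(\cdot|a)$, $a\in F$, are linearly independent.
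- **(G3)** The energy used in the likelihood is continuous in $\theta$ and differs from the free-boundary energy by $O(L)$, uniformly.

Condition (G1) holds for every identifiable exponential model, since the conditional log-odds are then linear and injective in $\theta$. Condition (G3) allows free, fixed and periodic boundaries.

**Theorem 3.** *Assume (G1)–(G3), and let $P_*$ be any Gibbs law with parameter $\theta_*$. There is a constant $K$ such that, for large $n$,*

$$P_*\big(|\widehat\theta-\theta_*|>Kn^{-1/4}\big)\le e^{-\sqrt n}.$$

*There is also an estimator $\widetilde\theta$ with $\widetilde\theta-\theta_*=O_P(n^{-1/2})$.*

The exponent $1/4$ cannot be improved. It is attained by a model tangent to the coexistence surface.

**Theorem 4.** *Assume (H), take the noise and the likelihood of Section 2.2, and let $\Theta=\{\theta_*+(u,0,\rho u^2):|u|\le1\}$. Then (G1)–(G3) hold, and for every large enough $\rho$,*

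$$n^{1/4}|\widehat\theta-\theta_*|\longrightarrow\big(2\kappa/(\rho I_{11})\big)^{1/4}\quad\text{in probability.}$$

## 3. Remarks

In the setting of Theorems 1 and 2, the m.l.e. has asymptotic efficiency zero relative to $\widetilde\theta$, and also relative to the p.l.e. when the data are complete. A confidence region of size $n^{-1/2}$ around it has coverage tending to zero. The likelihood ratio statistic grows like $2\omega\sqrt n$, so a $\chi^2$ test rejects the true parameter with probability tending to one. These are properties of the exact maximizer, and more computation cannot remove them.

The constant $\kappa$ can be checked at low temperature. As $J_1=J_2\to\infty$, it tends to $\pi^2/3$. In that limit each corner is a Young diagram with weight $e^{-2h}$ per cell. The logarithm of the generating function of such diagrams is equivalent to $\pi^2/(12h)$, and four corners give $\pi^2/(3h)$.

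The cube-root law concerns a boundary condition opposed to the true phase. The 0–1 coding imposes this condition without the user choosing it. For periodic boundaries, or free boundaries in the $\pm1$ coding, we claim only Theorem 3. We also do not treat unknown noise parameters.

## Appendix: Proofs

### A.1 Introduction

Lattice distances and diameters are taken in the sup norm. The letters $c,C$ denote positive constants, uniform for $J$ near $J_*$. We put

$$k=\lfloor L^{1/100}\rfloor .$$

For a square $B$, $\partial B$ is its outer ring of sites. We write $s\leftrightarrow A$ when a nearest-neighbour path of minus spins joins $s$ to $A$.

Let $\mu^{\zeta,y}_{A,\theta}$ be the law in $A$ with boundary condition $\zeta$, conditioned on the data $y$. It is a ferromagnetic Ising law with site-dependent, possibly infinite, fields. We freely use the FKG inequality, monotonicity in the boundary condition, in the field and in the volume, and the random-cluster representation [13].

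Let $G(x)$ be the two-point function of the dual Ising model, which is at high temperature. Let $G_A(x,x')$ be its version in a set $A$ with free boundary. Contours are drawn with the usual rounding rule, so that they are disjoint simple closed curves. They bound the spin clusters obtained by adding one fixed diagonal to the adjacency relation.

We use the following known results.

**Result 1** ([15], [26]). *The spontaneous magnetization is $m(J)$. The support function $\tau=\tau_J$ of $\mathcal K_J$ is a norm. One has $G(x)\le e^{-\tau(x)}$, and $-\log G(x)/\tau(x)\to1$ as $|x|\to\infty$.*

**Result 2** ([21], [22]; see also [18]). *Fix finitely many cyclic lists of distinct dual sites, each with at least two points. Under $\mu^\pm_{D,(J,0)}$, the probability that distinct contours pass through these lists, in order, is at most $e^{-T}$, where $T$ is the total $\tau$-length of the corresponding closed polygons. Moreover,*

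$$G(x'-x)-G_A(x,x')\le\sum_{z\notin A}G(z-x)G(x'-z). \tag{5}$$

These inequalities come from the random-line representation and Griffiths' inequalities. They do not require $J_1=J_2$.

**Result 3** ([17], [14]). *If a set $H$ separates $0$ from $x$, then $G(x)\le\sum_{z\in H}G(z)G(x-z)$. In the dual model with plus boundary, the magnetization at the centre of $B_r$ is at most $C\sum_{z\in\partial B_r}G(z)$.*

**Result 4** ([12], [11]). *Every homogeneous Gibbs law at $\theta_*$ is a mixture of the plus and minus phases. Under $\mu^-_{B_r,\theta_*}$, the empirical field lies in a given closed set containing no such mixture with probability at most $Ce^{-cr^2}$.*

We record some standard consequences.

**Lemma 1.**

*(a) Let $B$ be a square, let $A\subset B$, and let $\nu$ be a mixture over $\zeta$ of the laws $\mu^{\zeta,y}_{B,\theta}$. The total variation distance on $A$ between $\nu$ and $\mu^{+,y}_{B,\theta}$ is at most $\sum_{s\in A}\nu(s\leftrightarrow\partial B)$. The same holds without data.*

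*(b) For $J$ near $J_*$, $h\ge0$, and $A$ finite or equal to $\mathbf Z^2$, we have $\mu^+_{A,\theta}(s\leftrightarrow s+\partial B_r)\le Ce^{-cr}$.*

*(c) Let $\varphi,\varphi'$ be functions of $(\sigma,Y)$, bounded by 1, which depend respectively on $A$ and on the outside of a square $B\supset A$. Then $|\mathrm{cov}_*(\varphi,\varphi')|\le C|A|e^{-c\,\mathrm{dist}(A,\partial B)}$.*

*Proof.* (a) Reveal the set of sites joined to $\partial B$. The sites that remain unrevealed have a plus boundary condition. By monotonicity in the volume,

$$\nu(\sigma_s=1)\ge\nu(s\not\leftrightarrow\partial B)\,\mu^{+,y}_{B,\theta}(\sigma_s=1).$$

Since $\mu^{+,y}_{B,\theta}$ dominates $\nu$, a monotone coupling gives the claim.

(b) By monotonicity it suffices to treat $h=0$ and a large square. The event forces a contour of some diameter $d\ge r$ around $s$. This contour has two vertices at distance $d$ from each other, both within distance $d$ of $s$. Result 2 bounds the probability by $\sum_{d\ge r}Cd^4e^{-cd}$.

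(c) Integrate out the noise, apply (a) conditionally on the outside of $B$, and average using (b). ∎

### A.2 Statement of the propositions

Put $\Phi(\theta)=\log\big(Z_D^+(\theta)/Z_D^-(\theta)\big)$. This function vanishes at $h=0$ and increases with $h$. Let $h_0=\omega/m$, and fix any $K>0$.

**Proposition 1.** *The following bounds hold as $L\to\infty$, uniformly in $|J-J_*|\le KL^{-1/2}$ and in the stated ranges of $h$.*

*(i) For $h_0/L\le h\le KL^{-1/2}$,*
$$\Phi(J,h)\le\omega(J)L-\frac{\kappa-o(1)}h+C\big(L^{0.65}+hL^{1.3}\big).$$

*(ii) For $h_0/L\le h\le KL^{-2/3}$,*
$$\Phi(J,h)\ge\omega(J)L-\frac{\kappa+o(1)}h .$$

Next put

$$\bar f=E_*f_0,\qquad \Sigma=\sum_s\mathrm{cov}_*(f_0,f_s),\qquad M=\sum_sE_*\mathrm{cov}_*(f_0,f_s|Y).$$

**Proposition 2.** *These series converge absolutely, and $I=\Sigma-M$ is positive definite. Uniformly in $\theta=\theta_*+\delta$ with $|\delta|\le KL^{-1/2}$,*

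$$\log\frac{Z_D^-(\theta;Y)}{Z_D^-(\theta_*;Y)}=n\,\delta\cdot\bar f+\frac n2\,\delta^TM\delta+O_P(L^{0.54}). \tag{6}$$

*If in addition $h\ge0$, then*

$$\log\frac{Z_D^+(\theta)}{Z_D^+(\theta_*)}=n\,\delta\cdot\bar f+\frac n2\,\delta^T\Sigma\delta+O(L^{0.54}). \tag{7}$$

We first prove Theorem 3, which confines $\widehat\theta$ to the range of these propositions. The next three steps prove Proposition 1, and the following two prove Proposition 2.

### A.3 Proof

#### A.3.1 First step: proof of Theorem 3

By (G2), there are bounded functions $\chi_a$ with $E[\chi_a(Y_s)|X_s]=\mathbf 1_{X_s=a}$. Noise is inverted in this way in [3] and [4].

Choose a set $\mathcal R\subset D$ with $|\mathcal R|\ge cn$, such that the boxes $s+B_\gamma$, $s\in\mathcal R$, are at distance more than $\gamma$ from each other and from $D^c$. For a pattern $z$, put

$$U_z(\theta)=\frac1{|\mathcal R|}\sum_{s\in\mathcal R}\big(\chi_{z_0}(Y_s)-\pi_\theta(z)\big)\prod_{t\in B_\gamma\setminus\{0\}}\chi_{z_t}(Y_{s+t}).$$

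Suppose that the field has parameter $\theta$, and condition on $X$ outside the boxes. The summands of $U_z(\theta_*)$ are then independent and bounded. Their means are $p_s(\pi_\theta(z)-\pi_{\theta_*}(z))$, where $p_s\ge c$ is the conditional probability of seeing the pattern $z$ around $s$.

Let $\psi_\theta$ be the free-boundary law of $Y_D$, and let $\delta=\theta-\theta_*$. Take a pattern $z$ realizing the maximum in (G1). For small $c_1$, Hoeffding's inequality shows that the event $A_\theta=\{|U_z(\theta_*)|\le c_1|\delta|\}$ satisfies

$$P_*(A_\theta^c)\le2e^{-cn|\delta|^2},\qquad\psi_\theta(A_\theta)\le2e^{-cn|\delta|^2}.$$

The true law of $Y_D$ is at most $e^{CL}\psi_{\theta_*}$. Hence, for any $C_1\ge0$,

$$P_*\big(\psi_\theta(Y)\ge e^{-C_1L}\psi_{\theta_*}(Y)\big)\le4e^{(C+C_1)L-cn|\delta|^2}. \tag{8}$$

Take a net of $\Theta$ with mesh $1/L$ and at most $CL^d$ points. The function $\log\psi_\theta(y)$ is $Cn$-Lipschitz in $\theta$. Together with (G3), this shows that the event in (8) occurs at the net point nearest to $\widehat\theta$, for a fixed $C_1$. Summing (8) over the net points with $|\delta|\ge KL^{-1/2}/2$ proves the first claim when $K$ is large.

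Now let $\widetilde\theta$ minimize $\max_z|U_z(\theta)|$ on $\Theta$. We can write

$$U_z(\theta_*)-U_z(\theta)=\big(\pi_\theta(z)-\pi_{\theta_*}(z)\big)\widehat p_z,$$

where $\widehat p_z$ does not depend on $\theta$. By Hoeffding's inequality, $\widehat p_z\ge c$ with probability tending to one. On that event (G1) gives

$$|\widetilde\theta-\theta_*|\le C\max_z|U_z(\theta_*)|=O_P(n^{-1/2}).\qquad∎$$

#### A.3.2 Second step: the variational problem

Let $\overline D=[\frac12,L+\frac12]^2$. For a convex set $V$, let $|V|$ be its area and $W(V)$ the $\tau$-length of its boundary. The optimal shape below is the one found in [24].

**Lemma 2.** *Let $\lambda L\ge\omega(J)$. Every finite family of compact convex sets $V_i\subset\overline D$ satisfies*

$$\sum_iW(V_i)+\lambda\Big|\overline D\setminus\bigcup_iV_i\Big|\ \ge\ \omega(J)L-\Delta(J)/\lambda. \tag{9}$$

*Equality holds for a square with four rounded corners of diameter $O(1/\lambda)$. This set omits the area $\Delta(J)/\lambda^2$ and has $W=\omega(J)L-2\Delta(J)/\lambda$.*

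*Proof.* The case of the empty family is clear. If two sets meet, replace them by the convex hull of their union. This does not increase the left side, because a closed curve is at least as long as the boundary of its convex hull.

If there are several sets and they are disjoint, slide each one towards the position in which its bounding rectangle is centred in $\overline D$. A planar convex set contains the centre of its bounding rectangle, so a first contact must occur. The left side is unchanged until then. Repeating these two operations, we may assume that there is a single set $V$.

Let its bounding rectangle have width $b_1$ and height $b_2$. The boundary of $V$ splits into four monotone arcs, one for each corner of the rectangle. Put one corner at the origin. Its arc runs from $(x_0,0)$ to $(0,y_0)$ and cuts off an area $e$.

Write the boundary of $\mathcal K_J$ in the positive quadrant as $p=p(q)$, $0\le q\le a_2$, and set $q(x)=(a_2-\lambda x)_+$. Since $\tau$ is the support function of $\mathcal K_J$, the length of the arc is at least

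$$\int p(q(x))\,|dx|+q(x)\,|dy|\ \ge\ a_1x_0-\frac1\lambda\int_0^{a_2}(a_1-p(q))\,dq+a_2y_0-\lambda e .$$

The last integral equals $\Delta(J)/4$. Both inequalities are equalities for the arc $q\mapsto\lambda^{-1}(a_2-q,\ a_1-p(q))$, which cuts off the area $\Delta(J)/(4\lambda^2)$.

Adding the four corners, the left side of (9) is at least

$$2a_1b_1+2a_2b_2+\lambda(L^2-b_1b_2)-\Delta(J)/\lambda .$$

This expression is affine in each $b_i$. Checking the four vertices of $[0,L]^2$ gives (9). The four optimal arcs fit in $\overline D$ because $\lambda L\ge2\max(a_1,a_2)$. ∎

#### A.3.3 Third step: proof of Proposition 1(i)

Let $w=\lceil L^{0.3}\rceil$ and $\lambda=2mh$. Let $V$ be the rounded square of Lemma 2, built in the concentric square of side $L-4w$. Let $V_0$ be the set of sites of $V$ at distance more than $4w$ from its boundary. Let $E$ be the event that a circuit of plus spins in $D$ surrounds $V_0$. We claim that

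$$\log\mu^-_{D,(J,0)}(E)\ge-W(V)-o(1/h)-CL^{0.65}. \tag{10}$$

*Straight pieces.* By Result 3, $r\mapsto\sum_jG(r,j)$ is submultiplicative. By Result 1 it is therefore at least $e^{-a_1r}$. The terms with $|j|>Cr$ contribute less than half of this bound, so some term is at least $cr^{-1}e^{-a_1r}$. Griffiths' inequality and reflection symmetry give

$$G(2r,0)\ge\max_jG(r,j)^2\ge cr^{-2}e^{-a_1\cdot2r}.$$

Let $l$ be an even integer in $[L^{0.4},3L^{0.4}]$, and let $A$ be the $w$-neighbourhood of the segment $[0,le_1]$. The points $(\pm(a_1-C/l),\pm l^{-1/2})$ belong to $\mathcal K_J$. It follows that

$$\tau(z)+\tau(le_1-z)\ge a_1l-C+2l^{-1/2}\,\mathrm{dist}(z,[0,le_1]).$$

Since $wl^{-1/2}\ge cL^{0.1}$, inequality (5) gives

$$G_A(0,le_1)\ge cl^{-2}e^{-a_1l}. \tag{11}$$

The same holds in the vertical direction.

*Curved pieces.* Fix $\eta>0$. By Result 1 there is $R>1/\eta$ such that, for large $L$,

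$$G_A(x,x')\ge e^{-(1+\eta)\tau(x'-x)}\quad\text{when } R\le|x'-x|\le3R, \tag{12}$$

where $A$ is the $w$-neighbourhood of $[x,x']$. This is uniform in $J$: only finitely many vectors are involved, $A$ may be reduced to a large fixed box, and $J\to J_*$.

*The circuit.* Mark dual sites along the boundary of $V$, spaced as in (11) on the straight parts and as in (12) on the arcs. Rounding to the lattice adds $O(1/(Rh))$ to the total $\tau$-length.

In the random-cluster representation of $\mu^-_{D,(J,0)}$, the dual configuration has free boundary. Ask that each marked site be joined to the next by a dual path staying within distance $w$ of the segment between them. By FKG, (11) and (12), this has probability at least

$$\exp\big(-W(V)-C\eta/h-CL^{0.6}\log L\big).$$

The event depends only on bonds within distance $3w/2$ of the boundary of $V$. Condition on these bonds, and consider the annulus inside $V$ between distances $2w$ and $3w$ from its boundary. Comparison with wired dual boundary conditions and Result 3 show that a dual path crosses this annulus with probability at most $CL^2e^{-cw}$.

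If there is no such crossing, an open circuit surrounds $V_0$. Its cluster is cut off from $D^c$ by the dual paths, so it receives the plus sign with probability $1/2$. As $\eta$ is arbitrary, (10) follows.

*Switching on the field.* Write $Z_u^\pm$ and $\mu_u^\pm$ for the quantities in $D$ at parameter $(J,u)$, $0\le u\le h$. Let $Z_u^-(E)$ be the partition function restricted to $E$. Then

$$\frac d{du}\log\frac{Z^-_u(E)}{Z_u^+}=\sum_{s\in D}\big(\mu_u^-(\sigma_s|E)-\mu_u^+(\sigma_s)\big). \tag{13}$$

For $s\in V_0$ the summand is nonnegative, as one sees by conditioning on the outermost plus circuit.

For the other sites we use that $E$ is increasing. This gives $\mu_u^-(\sigma_s|E)\ge\mu_0^-(\sigma_s)=-\mu_0^+(\sigma_s)$, so the summand is at least $-2\mu_h^+(\sigma_s)$. If $s+B_k\subset D$, Lemma 1 gives

$$\mu_h^+(\sigma_s)\le\mu^+_{B_k,(J,0)}(\sigma_0)+Chk^2\le m+o(1).$$

There are $O(kL)$ sites closer than this to the boundary, and $|D\setminus V_0|\le\Delta(J)/\lambda^2+CwL$. Integrating (13) and using $Z_0^+=Z_0^-$, we get

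$$-\Phi\ge\log\mu_0^-(E)-(1+o(1))\Delta(J)/\lambda-ChwL .$$

Finally $W(V)\le\omega(J)L-2\Delta(J)/\lambda$ and $\Delta(J)/\lambda=(\kappa+o(1))/h$. With (10), this proves (i). ∎

#### A.3.4 Fourth step: proof of Proposition 1(ii)

Let $\Gamma=(\gamma_i)$ be the family of external contours of diameter at least $k$. Let $d_i$ be the diameter of $\gamma_i$ and $A_i$ the number of sites it encloses. Let $N$ be the number of sites within distance $k$ of $\Gamma$.

*Removing the field.* Conditioning on $\Gamma$ fixes plus spins along the inside of each contour and minus spins along the outside. The interiors then carry Gibbs laws with plus boundary. The exterior carries the Gibbs law with minus boundary, conditioned on a decreasing event: none of its plus clusters has an outer contour of diameter $k$ or more.

Let $s$ be an exterior site. Reveal the spins outside $s+B_{2k}$, the exterior plus clusters that meet this outside region, and the neighbours of those clusters. The clusters cannot reach $s$. So either $\sigma_s=-1$ is fixed, or $s$ lies in an unrevealed set $A\subset s+B_{2k}$ with minus boundary. In the second case FKG lets us drop the decreasing conditioning, and

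$$\mu^-_{A,(J,u)}(\sigma_s)\le\mu^-_{A,(J,0)}(\sigma_s)+u|A|\le-m(J)+Chk^2 .$$

Thus $\mu_u^-(\sigma_s|\Gamma)\le-m(J)+Chk^2$, whereas $\mu_u^+(\sigma_s)\ge m(J)$.

Let $s$ be an interior site at distance more than $k$ from $\Gamma$. Monotonicity and Lemma 1 give

$$\mu_u^-(\sigma_s|\Gamma)\le\mu^+_{B_{\lfloor k/2\rfloor},(J,u)}(\sigma_0)\le\mu_u^+(\sigma_s)+Ce^{-ck}.$$

Apply (13) with $\Gamma$ in place of $E$, integrate in $u$, and sum over $\Gamma$. With $\lambda=h(2m(J)-Chk^2)$, we obtain

$$e^{-\Phi}\le C\,\mu_0^-\Big[\exp\Big(-\lambda\big(L^2-\sum_iA_i\big)+2hN\Big)\Big]. \tag{14}$$

Note that $\lambda=(2m+o(1))h$, so $\lambda L\ge\omega(J)$ for large $L$.

*Total size of the contours.* On each contour choose a maximal set of at least two vertices at mutual distance at least $k$. Let $r$ be the total number of chosen points. Then $N\le Ck^2r$ and $\sum d_i\le Ckr$.

By Result 2, a given value of $r$ has probability at most $(CL^2)^re^{-ckr}$. Since $hk^2\to0$, the values $r>C_0L/k$ contribute at most $e^{-2\omega L}$ to (14) when $C_0$ is large, which is negligible. We may therefore assume

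$$\sum_id_i\le CL,\qquad hN\le ChkL=o(1/h).$$

*Recording convex hulls.* Suppose that $d_i\ge L^{0.6}$, and put $q_i=\lceil d_iL^{-0.4}\rceil$. A planar convex body contains a polygon with at most $q$ vertices that omits a fraction at most $C/q^2$ of its area (Sas [23]). The vertices may be taken to be extreme points, because the area of a convex hull is a convex function of each vertex.

We thus obtain a convex polygon $V_i$, with at most $q_i$ vertices, all on $\gamma_i$, which omits an area at most $CL^{0.8}$ of the convex hull of $\gamma_i$. We record its vertices in the order in which $\gamma_i$ visits them. The closed polygon through them in that order has $\tau$-length at least $W(V_i)$.

There are at most $CL^{0.4}$ such contours and $CL^{0.6}$ recorded vertices. The number of possible records is therefore $\exp O(L^{0.6}\log L)=e^{o(1/h)}$. The interiors of the contours are disjoint, so

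$$\sum_{d_i\ge L^{0.6}}A_i\le\Big|\bigcup_iV_i\Big|+CL^{1.2},\qquad\text{and}\quad\lambda L^{1.2}=o(1/h).$$

For a contour with $d_i<L^{0.6}$, we record only two vertices at distance $d_i$. Here $\lambda A_i\le\lambda d_i^2=o(d_i)$, while the pair costs $e^{-cd_i}$ in Result 2. The sum over all families of such pairs is at most $\sum_{j\ge0}(CL^4e^{-ck})^j\le2$.

Group the terms of (14) by their records, and apply Result 2 and then Lemma 2:

$$e^{-\Phi}\le e^{-2\omega L}+e^{o(1/h)}\max_{(V_i)}\exp\Big(-\sum_iW(V_i)-\lambda\Big|\overline D\setminus\bigcup_iV_i\Big|\Big)\le\exp\Big(-\omega(J)L+\frac{\kappa+o(1)}h\Big).$$

This proves (ii). ∎

#### A.3.5 Fifth step: the conditioned field forgets the boundary

Put $\varepsilon_r(y)=\mu^{-,y}_{B_r,\theta_*}(0\leftrightarrow\partial B_r)$. This quantity decreases with $r$.

**Lemma 3.** *For every $p$, $E_*\varepsilon_r(Y)=O(r^{-p})$.*

*Proof.* We work in $B=B_{2r}$ and omit $\theta_*$ from the notation. Let $\mathcal C=\{s\in B:s\leftrightarrow\partial B\}$. We first show that, for every $\eta>0$ and every $p$,

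$$E_*\mu_B^{-,Y}(|\mathcal C|>\eta r^2)=O(r^{-p}). \tag{15}$$

Choose a bounded function $\chi$ with $E[\chi(Y_s)|\sigma_s]=\sigma_s$. Let $\bar\chi$ and $\bar\sigma$ denote averages over $B$. Expand $E_*(\bar\chi-m)^{2p}$ as a sum over tuples of sites. By Lemma 1(c), a tuple with one point farther than $\sqrt r$ from all the others contributes $O(e^{-c\sqrt r})$. There are $O(r^{3p})$ other tuples, and the normalization is of order $r^{-4p}$. Hence $P_*(\bar\chi<m-\eta')=O(r^{-p})$ for every $\eta'>0$.

The true law of $Y_B$ is at most $e^{Cr}$ times its law under $\mu^-_B$. Given $\sigma$, Hoeffding's inequality applies to $\bar\chi-\bar\sigma$. So the left side of (15) is at most

$$O(r^{-p})+e^{Cr}\Big(e^{-cr^2}+\mu_B^-\big(\bar\sigma\ge m-2\eta',\ |\mathcal C|>\eta r^2\big)\Big).$$

Fix $R$ with $P_*(0\leftrightarrow\partial B_R)\le\eta'$. For large $r$, the inequality $|\mathcal C|>\eta r^2$ forces the empirical frequency of $\{0\leftrightarrow\partial B_R\}$ to be at least $\eta/20$.

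On the other hand, a mixture of the two phases with mean spin at least $m-2\eta'$ gives weight at most $\eta'/m$ to the minus phase. It therefore gives this event probability at most $\eta'+\eta'/m$, which is less than $\eta/20$ for small $\eta'$. Result 4 bounds the last probability in the display by $Ce^{-cr^2}$. This proves (15).

If $|\mathcal C|\le\eta r^2$, then some ring $\partial B_j$ with $r<j\le2r$ contains at most $\eta r$ sites of $\mathcal C$. For fixed $j$, reveal the set $\mathcal C_j\subset\mathcal C$ of sites joined to $\partial B$ by minus paths inside $B\setminus B_{j-1}$, and suppose that $|\mathcal C_j\cap\partial B_j|\le\eta r$.

The unrevealed set $A$ contains $B_r$, and its boundary condition is plus except at $\eta r$ sites at most. The conditional law in $A$ is thus at most $e^{C\eta r}\mu_A^{+,y}$, where $C$ depends only on $J_*$. By monotonicity,

$$\mu_A^{+,y}(0\leftrightarrow\partial B_r)\le\mu_B^{+,y}(0\leftrightarrow\partial B_r)\le P_*(0\leftrightarrow\partial B_r\,|\,Y_B=y).$$

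Sum over $j$, take expectations, and use Lemma 1(b):

$$E_*\varepsilon_{2r}(Y)\le O(r^{-p})+Cre^{C\eta r-cr}.$$

It remains to choose $\eta$ small. ∎

#### A.3.6 Sixth step: proof of Proposition 2

Let $T_s$ be the shift, and put

$$\varphi_\theta(y)=\mu^{+,y}_{B_k,\theta}(f_0),\qquad M_k(y)=\mathrm{cov}^{+,y}_{B_k,\theta_*}(f_0,S_{B_k}).$$

*The matrix $M$.* In any square, $P_*(\cdot|Y)$ is a mixture over boundary conditions of the conditioned Gibbs laws. Lemmas 1(a) and 3 then have two consequences, valid for every $p$:

- On $B_{\lfloor k/2\rfloor}$, the expected total variation distance between $P_*(\cdot|Y)$ and $\mu^{+,Y}_{B_k,\theta_*}$ is $O(k^{-p})$.
- Under either law, the covariance of $f_0$ with a site or bond term at distance $r$ is $O(r^{-p})$ in $L^1(P_*)$. To see this, condition on the outside of $B_{\lfloor r/2\rfloor}$.

Hence the series $M$ converges absolutely, and

$$E_*\varphi_{\theta_*}(Y)=\bar f+O(k^{-p}),\qquad E_*M_k(Y)=M+O(k^{-p}). \tag{16}$$

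The series $\Sigma$ converges absolutely by Lemma 1(c). The law of total covariance shows that $\Sigma-M$ is the series (4).

*The expansions.* The gradient of $\log Z_D^-(\theta;Y)$ is $\mu^{-,Y}_{D,\theta}(S_D)$. The sites $s$ with $s+B_k\not\subset D$ contribute $O(kL)$ to it.

Since $|\delta|k^2\to0$, the conditioned laws in $s+B_k$ at $\theta$ and at $\theta_*$ are within a factor 2 of each other. For the remaining sites, Lemma 1(a) therefore gives

$$\big|\mu^{-,Y}_{D,\theta}(f_s)-\varphi_\theta(T_sY)\big|\le C\sum_{t\in\{s,\,s+e_1,\,s+e_2\}}\varepsilon_{k-1}(T_tY). \tag{17}$$

The right side does not depend on $\theta$, and its sum over $s$ is $o_P(1)$ by Lemma 3. By Taylor's formula, uniformly in $y$,

$$\varphi_\theta=\varphi_{\theta_*}+M_k\delta+O(|\delta|^2k^4),\qquad|M_k|\le Ck^2 .$$

By Lemma 1(c), the sums over $s$ of $\varphi_{\theta_*}(T_sY)$ and of $M_k(T_sY)$ have standard deviations $O(Lk)$ and $O(Lk^3)$. Combining this with (16), we get, uniformly in $\delta$,

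$$\nabla\log Z_D^-(\theta;Y)=n\bar f+nM\delta+O_P(Lk^4).$$

Integrating from $\theta_*$ to $\theta$ gives (6), because $L^{1/2}k^4\le L^{0.54}$.

The proof of (7) is the same, without data and with plus boundary. Lemma 1(b) replaces Lemma 3 in (16) and (17). It applies because $h\ge0$ along the whole segment of integration.

*Positivity of $I$.* Let $\xi\in\mathbf R^3$ be nonzero, and put

$$\phi=\xi\cdot S_{\{0\}}-E_*\big[\xi\cdot S_{\{0\}}\,\big|\,\sigma_t,\ t\ne0\big].$$

This local function is uncorrelated with every term that does not contain $\sigma_0$. Therefore $\sum_s\mathrm{cov}_*(\phi,\xi\cdot f_s)=E_*\phi^2$. This is positive, because $\xi_1(\sigma_{e_1}+\sigma_{-e_1})+\xi_2(\sigma_{e_2}+\sigma_{-e_2})+\xi_3$ does not vanish identically.

Write $\phi$ as a multilinear polynomial in the spins, and replace each $\sigma_t$ by $\chi(Y_t)$. We get a bounded local function $\widetilde\phi(Y)$ with $E[\widetilde\phi|\sigma]=\phi$. Hence

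$$\frac1n\,\mathrm{cov}_*\Big(\sum_{s\in D}\widetilde\phi(T_sY),\ \sum_{s\in D}E_*[\xi\cdot f_s|Y]\Big)\longrightarrow E_*\phi^2>0 .$$

The first sum has variance $O(n)$, and the second has variance $n(\xi^TI\xi+o(1))$. The Cauchy–Schwarz inequality gives $\xi^TI\xi>0$. ∎

#### A.3.7 Conclusion

The Ising model, with the noise and likelihood of Section 2.2, satisfies (G1)–(G3) on every compact parameter set containing $\theta_*$. By Theorem 3 we may restrict attention to $|\delta|\le KL^{-1/2}$, with $K$ as large as we wish. In this range $\omega(J)L=\omega L+O(L^{1/2})$.

For $h\ge0$, Proposition 2 gives

$$\ell(\theta)-\ell(\theta_*)=-\frac n2\,\delta^TI\delta+\Phi(\theta)+O_P(L^{0.54}). \tag{18}$$

For $h<0$, we use $Z_D^-(J,h)=Z_D^+(J,|h|)$. Proposition 2 then gives

$$\ell(\theta)-\ell(\theta_*)=-2nm|h|+O(n|h||\delta|)-\frac n2\,\delta^TI\delta+O_P(L^{0.54})\le O_P(L^{0.54}). \tag{19}$$

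For $0\le h\le h_0/L$, monotonicity of $\Phi$ and Proposition 1(i) give

$$\Phi(\theta)\le\big(\omega-\kappa/h_0+o(1)\big)L. \tag{20}$$

*Proof of Theorems 1 and 2.* Theorem 1 is the case $Y=\sigma$ of Theorem 2. Put $t=L^{2/3}\delta$ and

$$Q_L(t)=L^{-2/3}\big(\ell(\theta)-\ell(\theta_*)-\omega L\big),\qquad Q(t)=-\tfrac12t^TIt-\kappa/t_3 .$$

The function $Q$ is strictly concave on $\{t_3>0\}$, and tends to $-\infty$ at infinity and as $t_3\to0$. Its maximizer solves $It=\kappa t_3^{-2}\mathbf e$, which gives

$$t_*=\kappa^{1/3}v^{-2/3}I^{-1}\mathbf e,\qquad Q(t_*)=-\tfrac32(\kappa^2/v)^{1/3}.$$

By (18) and Proposition 1(ii), $Q_L(t_*)\ge Q(t_*)-o_P(1)$.

By (18)–(20), with probability tending to one, $Q_L\le-cL^{1/3}$ throughout the region $h<h_0/L$. In the remaining region, Proposition 1(i) gives, uniformly,

$$Q_L(t)\le-\tfrac12t^TIt-\frac{\kappa-o(1)}{t_3}+(1+t_3)\,o_P(1).$$

Thus, with probability tending to one, $\widehat t=L^{2/3}(\widehat\theta-\theta_*)$ lies in a fixed compact subset of $\{t_3>0\}$. There

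$$Q(t_*)-o_P(1)\le Q_L(\widehat t\,)\le Q(\widehat t\,)+o_P(1).$$

It follows that $\widehat t\to t_*$ and $Q_L(\widehat t\,)\to Q(t_*)$ in probability. These are (2) and (3). ∎

*Proof of Theorem 4.* Put $u=tL^{-1/2}$ with $|t|\le K$, so that $h=\rho t^2/L$. When $\rho t^2\ge h_0$, (18) and Proposition 1 give, uniformly,

$$L^{-1}\big(\ell(\theta)-\ell(\theta_*)\big)-\omega=-\tfrac12I_{11}t^2-\frac\kappa{\rho t^2}+o_P(1).$$

When $\rho t^2<h_0$, the left side is at most $-\kappa/h_0+o_P(1)$, by (20).

The limit function is largest when $t^4=2\kappa/(\rho I_{11})$, where it equals $-(2\kappa I_{11}/\rho)^{1/2}$. If $\rho>2I_{11}h_0^2/\kappa$, this value exceeds $-\kappa/h_0$, and both maximizers satisfy $\rho t^2>h_0$. Hence $|\widehat t\,|^4\to2\kappa/(\rho I_{11})$ in probability, which is the claim. ∎

## References

**Estimation for Gibbs fields.**

[1] Comets, F., & Gidas, B. (1992). Parameter estimation for Gibbs distributions from partially observed data. *Ann. Appl. Probab.* **2**, 142–170.

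[2] Comets, F., & Janžura, M. (1998). A central limit theorem for conditionally centred random fields with an application to Markov fields. *J. Appl. Probab.* **35**, 608–621.

[3] Frigessi, A., & Piccioni, M. (1990). Parameter estimation for two-dimensional Ising fields corrupted by noise. *Stoch. Proc. Appl.* **34**, 297–311.

[4] Goel, S., Kane, D. M., & Klivans, A. R. (2019). Learning Ising models with independent failures. arXiv:1902.04728.

[5] Guyon, X. (1982). Parameter estimation for a stationary process on a $d$-dimensional lattice. *Biometrika* **69**, 95–105.

[6] Guyon, X., & Künsch, H. R. (1992). Asymptotic comparison of estimators in the Ising model. *Lecture Notes in Statistics* **74**, 177–198.

[7] Janžura, M. (1997). Asymptotic results in parameter estimation for Gibbs random fields. *Kybernetika* **33**, 133–159.

[8] Künsch, H. R. (1983). Asymptotically unbiased inference for Ising models. *Adv. Appl. Probab.* **15**, 887–888.

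[9] Younes, L. (1989). Parametric inference for imperfectly observed Gibbsian fields. *Probab. Th. Rel. Fields* **82**, 625–645.

[10] Younes, L. (1991). Maximum likelihood estimation for Gibbsian fields. In *Spatial Statistics and Imaging*, IMS Lecture Notes–Monograph Series **20**.

**Random fields.**

[11] Föllmer, H., & Orey, S. (1988). Large deviations for the empirical field of a Gibbs measure. *Ann. Probab.* **16**, 961–977.

[12] Georgii, H.-O., & Higuchi, Y. (2000). Percolation and number of phases in the two-dimensional Ising model. *J. Math. Phys.* **41**, 1153–1169.

[13] Grimmett, G. (2006). *The Random-Cluster Model.* Springer.

[14] Lieb, E. H. (1980). A refinement of Simon's correlation inequality. *Comm. Math. Phys.* **77**, 127–135.

[15] McCoy, B. M., & Wu, T. T. (1973). *The Two-Dimensional Ising Model.* Harvard University Press.

[16] Rebeschini, P., & van Handel, R. (2015). Phase transitions in nonlinear filtering. *Electron. J. Probab.* **20**. arXiv:1401.6450.

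[17] Simon, B. (1980). Correlation inequalities and the decay of correlations in ferromagnets. *Comm. Math. Phys.* **77**, 111–126.

**Interfaces and convex shapes.**

[18] Biskup, M., Chayes, L., & Kotecký, R. (2003). Critical region for droplet formation in the two-dimensional Ising model. *Comm. Math. Phys.* **242**, 137–183.

[19] Ganguly, S., & Gheissari, R. (2021). Local and global geometry of the 2D Ising interface in critical prewetting. *Ann. Probab.* **49**.

[20] Ioffe, D., Ott, S., Shlosman, S., & Velenik, Y. (2022). Critical prewetting in the 2D Ising model. *Ann. Probab.* **50**. arXiv:2011.11997.

[21] Pfister, C.-E., & Velenik, Y. (1997). Large deviations and continuum limit in the 2D Ising model. *Probab. Th. Rel. Fields* **109**, 435–506.

[22] Pfister, C.-E., & Velenik, Y. (1999). Interface, surface tension and reentrant pinning transition in the 2D Ising model. *Comm. Math. Phys.* **204**, 269–312.

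[23] Sas, E. (1939). Über eine Extremumeigenschaft der Ellipsen. *Compositio Math.* **6**, 468–470.

[24] Schonmann, R. H., & Shlosman, S. B. (1996). Constrained variational problem with applications to the Ising model. *J. Stat. Phys.* **83**, 867–905.

[25] Velenik, Y. (2004). Entropic repulsion of an interface in an external field. *Probab. Th. Rel. Fields* **129**, 83–112.

[26] Zia, R. K. P., & Avron, J. E. (1982). Total surface energy and equilibrium shapes: exact results for the $d=2$ Ising crystal. *Phys. Rev. B* **25**, 2042–2045.
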